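# Universal Cascades and Sharp Adaptive Forecasting in High-Dimensional Reduced-Rank HAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heterogeneous autoregressive (HAR) models are designed for persistent data, but their high-dimensional theory assumes a finite lag order and a well-conditioned spectrum. We remove both assumptions. We consider $N$ series driven by a latent Markov chain that satisfies a sector condition with angle $\alpha<\pi/2$ and a bound excluding period two. The chain may be infinite-dimensional and non-reversible, and may have no spectral gap. One explicit cascade of $r_3$ smoothers approximates the best linear forecast of every portfolio with relative excess error at most $\exp\{-(1+o(1))\sqrt{2\pi(\pi-2\alpha)r_3}\}$, uniformly in $N$. For $\alpha>0$, cascades fitted to the process have the same worst-case exponent. For Gaussian data with response rank at most a known $r$, a polynomial-time estimator that does not use $\alpha$ has population excess loss at most
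$$(1+o_P(1))\frac{rN\log^2(T/N)}{2\pi(\pi-2\alpha)T}$$
whenever $T/N\to\infty$. For every $\alpha>0$, this rate and its constant are asymptotically minimax for truncated risk.

**Key words and phrases:** Adaptive estimation, Heterogeneous autoregressive model, High-dimensional analysis, Long memory, Minimax constant, Reduced-rank regression.

## 1. Introduction

The HAR model of Corsi (2009) forecasts realized volatility from its daily, weekly and monthly averages, and so imitates long memory with a short cascade of components. For many assets, Yuan et al. (in press) let the data choose the components. They impose low Tucker ranks on the coefficient tensor of a vector autoregression and bound the error of least squares.

Their theory takes the finite lag order and the low temporal rank as given. It also depends on the ratio of an upper to a lower spectral bound, which is infinite under long memory. Three questions therefore remain. Why should the temporal rank be small? Must the cascade be learned? How accurately can a large persistent system be forecast?

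This paper answers them for systems satisfying a sector condition, which limits oscillation but not persistence.

- Low temporal rank follows from the dynamics. A fixed cascade approximates the optimal forecast of every portfolio, with constants free of the dimension and the memory (Theorem 1).
- For a positive sector angle, flexible cascades cannot improve the worst-case exponent of this approximation (Theorem 2).
- For Gaussian data with a known bound on the response rank, it suffices to learn the depth of the cascade and then reduce the rank. For every positive angle, this attains the exact minimax constant under truncated risk (Theorems 3 and 4).

Several lines of work are close. Exponential averages appear in the HAR variant of Bollerslev et al. (2018). Hazan et al. (2017) introduced universal filters for symmetric linear systems, and Marsden and Hazan (2026) obtain polylogarithmic regret for a class of asymmetric ones. Rashidinejad et al. (2020) compete with the Kalman filter using polylogarithmically many fixed filters. They assume norm bounds and a diagonalizable closed-loop matrix with real eigenvalues. Song (2026) shows that $k$ modes give forecast error $e^{-\Theta(\sqrt k)}$ for a specified algebraic or fractional kernel. Shibata (1980) and Goldenshluger and Zeevi (2001) study optimal scalar autoregressive prediction under short memory. None of these works gives an exact minimax risk for a persistent system of growing dimension.

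Our construction uses classical rational interpolation (Walsh, 1935), tapered clustering of poles (see Trefethen et al., 2021), and repeated poles (Heuberger et al., 1995). The main new steps are a dimension-free continuation of the matrix whitening filter, and an interpolation scheme that stays accurate when the spectrum is unbounded.

Section 2 introduces the processes and the cascade. Section 3 gives the estimator and its optimality, and Section 4 concludes. All proofs are in the Supplementary Material.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $\operatorname{Re}M=(M+M^*)/2$. The positive constants $c$ and $C$ may change from line to line.

## 2. Persistent systems and universal cascades

### 2.1 The class of processes

Let $y_n\in\mathbb R^N$ be stationary and centered, with $\Gamma(h)=\mathbb E y_{n+h}y_n^\top$ and spectral density $f(\theta)=\sum_h\Gamma(h)e^{\mathrm ih\theta}$. Let $\mu_n$ be the best linear forecast of $y_n$ from its infinite past, and let $\Sigma=\operatorname{var}(y_n-\mu_n)$. The *response rank* is the rank of $\operatorname{var}(\mu_n)$. It is the mode-1 rank in Yuan et al.

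The loss of forecast coefficients $\widehat A=(\widehat A_1,\widehat A_2,\dots)$ is
$$\mathcal L(\widehat A)=\mathbb E'\Big|\Sigma^{-1/2}\Big(\sum_l\widehat A_ly'_{n-l}-\mu'_n\Big)\Big|^2,$$
where primes refer to an independent copy of the process.

The upper bounds use the following condition, with $\gamma\in(0,\pi/2)$ and $K\ge1$.

**Assumption 1.** The spectral measure has a positive definite density $f$ such that, for $0<|x|,|x'|\le\pi$:

(i) $f(x)\preceq K\max\{1,(x'/x)^2\}f(x')$.

(ii) $f$ has a $2\pi$-periodic holomorphic extension to a neighborhood of the set of points $x+\mathrm iu$ with $|u|\le\min(|x|\tan\gamma,1/K)$. At these points it is invertible, and $\|f(x)^{1/2}f(x+\mathrm iu)^{-1}f(x)^{1/2}\|\le K$.

This assumption holds for a large class of latent dynamics. Let $\mathcal M(\alpha,K_0)$ consist of the processes, of any dimension, with $\Gamma(0)$ nonsingular and
$$\Gamma(h)=\mathsf C^*\mathsf M^h\mathsf C,\qquad h\ge0.$$
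Here $\mathsf M$ is a contraction on a complex Hilbert space, $I-\mathsf M$ is injective, and for all $w$,
$$2|\operatorname{Im}\langle\mathsf Mw,w\rangle|\le\tan\alpha\,(\|w\|^2-\|\mathsf Mw\|^2),\qquad\|(I+\mathsf M)^{-1}\|\le K_0.\tag{2.1}$$
The first inequality is a discrete-time sector condition (Arlinskii, 1987). The second excludes period two. If the transition operator of an ergodic Markov chain satisfies (2.1) on centered functions, then every centered, nondegenerate, square-integrable function of the chain belongs to this class.

**Proposition 1.** *(a) Let $0\le\alpha<\pi/2$ and $0<\gamma<\pi/2-\alpha$. Every process in $\mathcal M(\alpha,K_0)$ satisfies Assumption 1, with $K$ depending only on $(\alpha,\gamma,K_0)$.*

*(b) Let $v_t$ have autocovariance $\int_{(0,\infty)}e^{-\lambda|h|}M(d\lambda)$ for a positive semidefinite matrix measure $M$. Let $y_n$ be $\int_{n-1}^nv_t\,dt$ plus uncorrelated white noise, with $\Gamma(0)$ nonsingular. Then Assumption 1 holds for every $\gamma<\pi/2$, with $K$ depending only on $\gamma$.*

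**Remark 1.** Sampled reversible diffusions, superpositions of Ornstein–Uhlenbeck processes and stationary long-memory fractional noise have $\alpha=0$. Non-reversible spillovers require $\alpha>0$. Any $\mathsf M$ with $\|\mathsf M\|<1$ satisfies (2.1) for some $(\alpha,K_0)$, and one such pair serves for all the slowed chains $(1-\epsilon)I+\epsilon\mathsf M$. Each class is closed under independent sums, so it can contain arbitrarily many time scales. Part (b) covers integrated variance observed with error.

### 2.2 A universal cascade

Fix a longest horizon $H$ and a spacing $\kappa\ge1$, and put $L=\log H$. Define
$$k=\lfloor L^2/\kappa^2\rfloor+1,\qquad\lambda_j=H^{-1}e^{\kappa\sqrt j},\qquad\rho_j=e^{-\lambda_j}\quad(0\le j<k),\tag{2.2}$$
and let $q=\lceil L^{3/2}\rceil$ and $d=k+q$. The cascade with $i$ *layers* is the space
$$V_i=\operatorname{span}\{z^l\ (0\le l<iq),\ \ (1-\rho_jz)^{-l}\ (0\le j<k,\ 1\le l\le i)\},$$
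which has dimension $id$. It consists of short lags and iterated exponential smoothers.

For a function $g=\sum_lg_lz^l$, write $g^{[P]}=\sum_{l<P}g_lz^l$. Let $\Delta y_n=y_n-y_{n-1}$, and let $g^{(1)},\dots,g^{(id)}$ be the above basis. An *$i$-layer forecast* has the form
$$y_{n-1}+\sum_{a=1}^{id}\Phi_a\sum_{l<P}g_l^{(a)}\Delta y_{n-1-l},\qquad\Phi_a\in\mathbb R^{N\times N}.\tag{2.3}$$
This is a vector HAR model whose temporal loading matrix is fixed in advance.

**Theorem 1.** *Suppose that Assumption 1 holds. There are $C$ and $H_0$, depending only on $(\gamma,K)$, with the following property. If $H\ge H_0$, $P\ge10H\log H$ and $i\ge1+\kappa^2/(4\pi\gamma)$, then some $i$-layer forecast $\widetilde y_n$ satisfies*
$$\operatorname{var}(y_n-\widetilde y_n)\preceq(1+e^{Ci}/H)\,\Sigma.$$

The matrix inequality controls every portfolio at once, and it needs only second moments.

The *temporal rank* of a forecast is the dimension of the span of its $N^2$ sequences of lag weights. Let $e(r_3)$ be the supremum over $\mathcal M(\alpha,K_0)$ of the infimum of $\mathcal L/N$ among forecasts of temporal rank at most $r_3$. In this definition the cascade may depend on the process.

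**Theorem 2.** *Let $0<\alpha<\pi/2$ and $K_0\ge2$. As $r_3\to\infty$,*
$$\log e(r_3)=-(1+o(1))\sqrt{2\pi(\pi-2\alpha)r_3}.$$
*The upper bound is attained by cascades (2.3) that do not depend on the process or on $N$. It also holds for $\alpha=0$.*

**Remark 2.** Since $\rho^{sQ+l}=(\rho^Q)^s\rho^l$, an exponential kernel has rank one when its lags are folded with any period $Q$. Low ranks in a folded HAR model can therefore arise from persistence alone, without a calendar effect.

## 3. High-dimensional HAR modeling

### 3.1 Estimation

We observe $y_1,\dots,y_T$ and know an upper bound $r\in\{1,\dots,N\}$ on the response rank. Put $\tau=T/N$ and $\ell=\log\tau$. For large $\tau$, set
$$H=\tau\ell^{-3/2},\qquad\kappa=(\log\ell)^{1/4},\qquad J=\lceil\kappa^3\rceil,\qquad P=\lceil T/(r\ell^{1/4})\rceil.$$
All regressions use the $T'=T-P-1$ dates $n=P+2,\dots,T$. Write $\bar y_n=P^{-1}\sum_{l=1}^Py_{n-l}$.

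**Algorithm 1.**

1. For $i=1,\dots,J$, fit (2.3) by least squares. Let $F_i$ be the $N\times T'$ matrix of fitted values, and let $\widehat\Sigma$ be the residual covariance for $i=J$.
2. Let $\hat\imath$ be the largest $i\ge2$ with $\|\widehat\Sigma^{-1/2}(F_i-F_{i-1})\|^2>2Nd$. If there is none, set $\hat\imath=1$.
3. Let $s_n$ be the fitted $\hat\imath$-layer forecast minus $\bar y_n$. Let $\widehat\Pi$ project onto the leading $r$ eigenvectors of $\widehat\Sigma^{-1/2}(\sum_ns_ns_n^\top)\widehat\Sigma^{-1/2}$.
4. Return the coefficients $\widehat A$ of the forecast $\bar y_n+\widehat\Sigma^{1/2}\widehat\Pi\widehat\Sigma^{-1/2}s_n$.

Step 2 is an operator-norm analogue of Akaike's criterion, and Step 3 is a form of reduced-rank regression. The algorithm needs no initial value and no iterative nonconvex search.

### 3.2 Theoretical properties

Define
$$\psi_\gamma=\frac{rN\log^2(T/N)}{4\pi\gamma T}.$$
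Limits are taken along any sequence $(N,r,T)$ with $1\le r\le N$ and $T/N\to\infty$.

**Theorem 3.** *Fix $(\gamma,K)$ and $\eta>0$. Uniformly over Gaussian processes that satisfy Assumption 1 and have response rank at most $r$, Algorithm 1 satisfies*
$$\mathbb P\{\mathcal L(\widehat A)>(1+\eta)\psi_\gamma\}\to0.$$

**Theorem 4.** *Fix $0<\alpha<\pi/2$ and $K_0\ge2$, and put $\beta=\pi/2-\alpha$. Let $\mathcal G$ be the set of $N$-dimensional Gaussian processes in $\mathcal M(\alpha,K_0)$ with response rank at most $r$. For every $\eta>0$, Algorithm 1 satisfies*
$$\sup_{\mathcal G}\mathbb P\{\mathcal L(\widehat A)>(1+\eta)\psi_\beta\}\to0.\tag{3.1}$$
*Conversely, with the infimum taken over all estimators,*
$$\lim_{M\to\infty}\liminf\ \inf_{\widetilde A}\sup_{\mathcal G}\mathbb E\min\{\mathcal L(\widetilde A)/\psi_\beta,\,M\}=1.\tag{3.2}$$

Thus one estimator attains the minimax constant for all positive angles simultaneously. The effective number of cascade components is $\log^2(T/N)/\{2\pi(\pi-2\alpha)\}$. It depends on the number of observations per asset and on the sector angle, and it does not depend on a lag order or a spectral gap.

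## 4. Conclusion and discussion

Under a sector condition, the HAR cascade can be derived instead of assumed. For Gaussian data, a fixed family of smoothers with a data-driven depth is then asymptotically optimal, however persistent the system is.

The results have several limits. The estimation theory is asymptotic, its remainder terms decay slowly, and we make no claim about finite-sample performance. Sharpness is proved only for $\alpha>0$. The estimator does not exploit a low predictor rank, which could reduce the risk further. Finally, very persistent calendar cycles make $K$ large, and they would call for poles at the seasonal frequencies.

## Supplementary Material

### S1. Proof of Proposition 1

**(a)** Put $\beta=\pi/2-\alpha$ and $\mathsf A=(I-\mathsf M)(I+\mathsf M)^{-1}$, so that $\|\mathsf A\|\le2K_0$. For $u=(I+\mathsf M)w$,
$$\langle\mathsf Au,u\rangle=\|w\|^2-\|\mathsf Mw\|^2-2\mathrm i\operatorname{Im}\langle\mathsf Mw,w\rangle.$$
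Hence $\mathsf A$ and $\mathsf A^*$ have numerical range in the sector $|\arg|\le\alpha$. With $|u|_E^2=\operatorname{Re}\langle\mathsf Au,u\rangle$, this gives
$$|\langle\mathsf Au,v\rangle|\le(1+\tan\alpha)|u|_E|v|_E.\tag{S1}$$

By the mean ergodic theorem there is no spectral atom at zero. Elsewhere, Abel summation gives $f(\theta)=(1+\omega^2)g(\omega)/2$, where $\omega=\tan(\theta/2)$ and
$$g(\omega)=\mathsf C^*\{(\mathsf A-\mathrm i\omega)^{-1}+(\mathsf A^*+\mathrm i\omega)^{-1}\}\mathsf C.$$
We use three properties of $g$.

First, let $\varphi=\arg\omega\in(-\beta,\beta)$. The operator $e^{\mathrm i\varphi}(\mathsf A-\mathrm i\omega)^{-1}=(e^{-\mathrm i\varphi}\mathsf A-\mathrm i|\omega|)^{-1}$ has nonnegative real part, and the same holds for the second resolvent. So $\operatorname{Re}\{\omega g(\omega)\}\succeq0$ in this sector. Harnack's inequality, applied to each quadratic form, yields
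$$\operatorname{Re}\{(\omega/\omega')g(\omega)\}\succeq c\,g(\omega')\tag{S2}$$
whenever $\omega'>0$ and $\omega/\omega'$ lies in a fixed compact subset of the sector.

Second, for real $\omega\ne0$ we have $a^*g(\omega)a=2|u_\omega|_E^2$, where $u_\omega=(\mathsf A-\mathrm i\omega)^{-1}\mathsf Ca$. With $t=\omega'/\omega$,
$$(\mathsf A-\mathrm i\omega)(u_\omega-tu_{\omega'})=(1-t)\mathsf Au_{\omega'}.$$
Take the real part of the inner product with $u_\omega-tu_{\omega'}$ and use (S1). This gives $|u_\omega|_E\le C(1+|t|)|u_{\omega'}|_E$, that is,
$$g(\omega)\preceq C\max\{1,(\omega'/\omega)^2\}g(\omega').\tag{S3}$$

Third, (S1) gives $|\mathsf Au|_E^2\le\|\mathsf A\|\langle\mathsf Au,\mathsf Au\rangle\le C|u|_E|\mathsf Au|_E$, so $\mathsf A$ is bounded for $|\cdot|_E$. Expand
$$\omega^2g(\omega)=\mathsf C^*(I-\mathrm i\mathsf A^*/\omega)^{-1}(\mathsf A+\mathsf A^*)(I+\mathrm i\mathsf A/\omega)^{-1}\mathsf C$$
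in Neumann series, and put $g_\infty=\mathsf C^*(\mathsf A+\mathsf A^*)\mathsf C$. For complex $\omega$ with $|\omega|\ge\omega_0(\alpha,K_0)$,
$$|a^*\{\omega^2g(\omega)-g_\infty\}b|\le\tfrac12|g_\infty^{1/2}a||g_\infty^{1/2}b|.\tag{S4}$$

Now (S3) and (S4) give (i). All the matrices $f(x)$ therefore have the same kernel, which is trivial because $\Gamma(0)$ is nonsingular. Also, (S4) gives (ii) in a fixed neighborhood of $\pi$.

For the remaining $x>0$, the argument of $\tan\{(x+\mathrm iu)/2\}$ has tangent $\sinh u/\sin x$. If $K$ is large, this argument is at most $(\gamma+\beta)/2$ in absolute value, and the modulus is comparable to $\tan(x/2)$. Then (S2) gives (ii), since $\operatorname{Re}M\succeq cI$ implies $\|M^{-1}\|\le1/c$. Negative $x$ follow from $f(-\theta)=f(\theta)^\top$.

**(b)** Direct summation shows that $f$ is a constant positive semidefinite matrix plus a positive semidefinite mixture of the functions
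$$k_\lambda(\theta)=\frac{1+b_\lambda\cos\theta}{\sinh^2(\lambda/2)+\sin^2(\theta/2)},\qquad b_\lambda=\frac{\sinh\lambda-\lambda}{\lambda\cosh\lambda-\sinh\lambda}\in(0,\tfrac12].$$
Each satisfies (i) with an absolute constant.

For $\theta=x+\mathrm iu$ as in (ii) with $x>0$, put $\varphi=\arg\sin(\theta/2)$. Then $|\varphi|\le\gamma$. The number $e^{\mathrm i\varphi}k_\lambda(\theta)$ has modulus at least $ck_\lambda(x)$, and its argument is at most $\gamma+O(1/K)$ in absolute value. Hence $\operatorname{Re}\{e^{\mathrm i\varphi}f(\theta)\}\succeq cf(x)$ for large $K$, which gives (ii). ∎

### S2. Auxiliary lemmas

In Sections S2–S4, Assumption 1 holds and constants depend only on $(\gamma,K)$. The assumption, the loss and the algorithm respect invertible linear transformations of $y_n$, so we take $\Sigma=I$.

By (i), $f\succeq f(\pi)/K$. The Wiener–Masani (1957) factorization then gives $y_n=\sum_l\Psi_l\xi_{n-l}$, where $\xi_n=y_n-\mu_n$. Here $\Psi$ is outer with real coefficients, $\Psi(0)=I$, and $f=\Psi\Psi^*$ on the unit circle. Put $W=\Psi^{-1}$ and $D=(1-z)\Psi$.

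Write $\|\cdot\|_2$ for the $L^2(d\theta/2\pi)$ norm. A row filter $g$ applied to $\Delta y$ has spectral density $|gD|^2$ and variance $\|gD\|_2^2$. Let
$$\Omega=\{0\}\cup\{e^{u+\mathrm ix}:|x|\le\pi,\ u<\min(|x|\tan\gamma,1/K)\}.$$

**Lemma 1.** *$W$ extends holomorphically to a neighborhood of $\overline\Omega\setminus\{1\}$. For $\zeta\in\overline\Omega\setminus\{1\}$ and $0<|x|\le\pi$,*
$$\|W(\zeta)f(x)^{1/2}\|\le C(1+|1-\zeta|/|x|).$$

*Proof.* Since $\Psi$ is outer and $f$ is bounded below, $W$ is bounded in the disc. By (i), the functions
$$\frac{|x|}{|x|+1-z}W(z)f(x)^{1/2}\qquad\text{and}\qquad\frac{1-z}{|x|+1-z}f(x)^{-1/2}\Psi(z)$$
have norm at most $C$ on the circle. They belong to the Hardy space $H^2$, so the same bound holds in the disc. The first bound proves the claim there.

For $\zeta=e^{\mathrm i\theta}\in\overline\Omega$ outside the disc, define $W(\zeta)=\Psi(1/\bar\zeta)^*f(\theta)^{-1}$, and let $x'=\operatorname{Re}\theta$. Both $|1-\zeta|$ and $|1-1/\bar\zeta|$ are comparable to $|x'|$. The second bound and (ii) give $\|W(\zeta)f(x')^{1/2}\|\le C$, and (i) then gives the stated inequality.

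The two definitions are bounded and have the same boundary values almost everywhere on the circle. They therefore join holomorphically, by Morera's theorem. ∎

For $0\le b<a\le\pi$, define
$$h_{a,b}(u)=\frac12\log\frac{\cosh u-\cos a}{\cosh u-\cos b}.$$
This function is positive, even, decreasing in $|u|$ and exponentially decaying. Integrating the identity $\int_{\mathbb R}\sin a\,(\cosh u-\cos a)^{-1}du=2(\pi-a)$ in $a$ gives
$$\int_{\mathbb R}h_{a,b}=(a-b)\{\pi-(a+b)/2\}.\tag{S5}$$
Let $B(z)=z^q\prod_{j<k}(z-\rho_j)/(1-\rho_jz)$.

**Lemma 2.** *For $H\ge H_0$, $\zeta\in\partial\Omega$ and $s=|\arg\zeta|$, we have $|B(\zeta)|\ge c(1+Hs)^{2\pi\gamma/\kappa^2}$.*

*Proof.* Every factor has modulus at least one. Where $|\zeta|=e^{1/K}$, the factor $|\zeta|^q$ suffices.

Elsewhere $\zeta=e^w$ with $w=s\tan\gamma\pm\mathrm is$. The Schwarz–Pick lemma for the map $w\mapsto e^{-w}$ gives
$$\log\Big|\frac{\zeta-\rho_j}{1-\rho_j\zeta}\Big|\ge\log\Big|\frac{w+\lambda_j}{w-\lambda_j}\Big|=h(u-\kappa\sqrt j),$$
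where $u=\log(H|w|)$ and $h=h_{\pi/2+\gamma,\pi/2-\gamma}$. We have $\int h=\pi\gamma$ and $h(v)\le Ce^{-|v|}$. Comparing the unimodal sum with an integral,
$$\sum_{j<k}h(u-\kappa\sqrt j)\ge\frac2{\kappa^2}\int_0^Lv\,h(u-v)\,dv-h(0)\ge\frac{2\pi\gamma}{\kappa^2}u-C(L+1)|w|-C.$$
For large $H$, the term $q\log|\zeta|=qs\tan\gamma$ exceeds $C(L+1)|w|$. Together with $|B(\zeta)|\ge1$, this proves the claim. ∎

For nodes $p_1,\dots,p_m\in[0,1)$, possibly repeated, let $V$ be the space of functions $\pi_0(z)/\prod_a(1-p_az)$ with $\pi_0$ a polynomial of degree less than $m$. Put $S(V)=\sum_a(1+p_a)/(1-p_a)$. The space $V_i$ has the zeros of $B^i$ as its nodes, and $S(V_i)\le CiH$.

If $B_V$ is the Blaschke product of the nodes, the reproducing kernel of $V$ has diagonal $(|B_V(z)|^2-1)/(|z|^2-1)$. On the circle this is at most $S(V)$. Hence, for vectors $h$ with entries in $V$,
$$\sup_{|z|=1}|h|^2\le S(V)\|h\|_2^2.\tag{S6}$$

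**Lemma 3.** *(a) If $g$ is a row vector with entries in $V$, then $\sup_{|z|=1}|gD|^2\le CS(V)\|gD\|_2^2$.*

*(b) If $V=V_i$ and $P\ge10H\log H$, then $\sup_{|z|=1}|(g-g^{[P]})D|\le e^{Ci}H^{-2}\|gD\|_2$.*

*Proof.* Let $F=DD^*$ and $S=S(V)$. By (i), $F(x)\preceq C\max(1,x^2/\theta^2)F(\theta)$. Fix $x$ and put $h=gF(x)^{1/2}$. By (S6), the arc $|\theta|<1/S$ carries less than half of $\|h\|_2^2$. Therefore
$$\|h\|_2^2\le C\max(1,x^2S^2)\|gD\|_2^2.\tag{S7}$$
With (S6), this proves (a) at points $|x|\le1/S$.

For $|x|>1/S$, multiply $h$ by $(1-z)/(1-e^{-|x|}z)$, whose modulus at $e^{\mathrm i\theta}$ is comparable to $\min(1,|\theta/x|)$. The product has norm at most $C\|gD\|_2$. It lies in the space $V'$ with the extra node $e^{-|x|}$, and $S(V')\le4S$. Now (S6) proves (a).

For (b), take $x=\pi$ and $|\zeta|=e^{1/(2H)}$. Then
$$\Big|\frac{\zeta-\rho_j}{1-\rho_j\zeta}\Big|^2=1+\frac{(|\zeta|^2-1)(1-\rho_j^2)}{|1-\rho_j\zeta|^2}\le1+\frac C{H\lambda_j},$$
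so $|B(\zeta)|\le C$. The reproducing kernel gives $|h(\zeta)|\le e^{Ci}H^{1/2}\|h\|_2$. By Cauchy's estimates,
$$\sup_{|z|=1}|h-h^{[P]}|\le e^{Ci}H^{3/2}e^{-P/(2H)}\|h\|_2.$$
Use (S7) and $F(\theta)\preceq CF(\pi)$ to finish. ∎

### S3. Proof of Theorem 1

In this section, $\lesssim$ hides factors $e^{Ci}$. These absorb $e^{C\kappa}$, because $\kappa^2\le2\pi^2i$.

Put $W^\flat(z)=W(z)(1-z)/(1-\rho_0z)$, and note that $1/\rho_0\notin\overline\Omega$. For $\zeta\in\partial\Omega$ and $s=|\arg\zeta|$, choose $j=j(s)$ measurably so that $\lambda_j$ is within a factor $Ce^\kappa$ of $s+1/H$. Define
$$\phi_\zeta(z)=B(z)^i\frac{1-z}{z-\rho_j},\qquad R(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\Big\{1-\frac{\phi_\zeta(z)}{\phi_\zeta(\zeta)}\Big\}\frac{W^\flat(\zeta)}{\zeta-z}\,d\zeta.$$
This is Hermite's interpolation formula, except that one node, chosen according to $\zeta$, is moved to $z=1$. The factor $1-\zeta$ in $W^\flat$ makes the integral converge.

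The entries of $R$ lie in $V_i$, and they have real coefficients by symmetry. Since $\phi_\zeta(0)=\phi_\zeta(1)=0$, Cauchy's theorem gives $R(0)=I$ and $R(1)=0$. Hence $R=(1-z)(I-zG)$, where $G$ has entries in $V_i$.

For $z=e^{\mathrm ix}\ne1$, the geometry of $\partial\Omega$ gives $|\zeta-z|\ge c(s+|x|)$ and $|1-\rho_0\zeta|\ge c(s+1/H)$. Using Lemma 1 for the last bound,
$$|\phi_\zeta(z)|\lesssim\frac{|x|}{|x|+s+1/H},\qquad|\phi_\zeta(\zeta)|\gtrsim\frac{s\,|B(\zeta)|^i}{s+1/H},\qquad\|W^\flat(\zeta)\Psi(z)\|\lesssim\frac s{s+1/H}\cdot\frac{s+|x|}{|x|}.$$
Cauchy's formula for $W^\flat(z)$ and Lemma 2 now give
$$\|(W^\flat-R)(z)\Psi(z)\|\lesssim\int_0^\pi\frac{ds}{(|x|+s+1/H)(1+Hs)^a},\qquad a=\frac{2\pi\gamma i}{\kappa^2}\ge\frac12+\frac{2\pi\gamma}{\kappa^2}.$$
The right side is $\lesssim1$ pointwise. By Minkowski's inequality, its $L^2$ norm is
$$\lesssim\int_0^\pi(s+1/H)^{-1/2}(1+Hs)^{-a}\,ds\lesssim H^{-1/2}.$$

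The function $W^\flat\Psi-I=-(1-\rho_0)z(1-\rho_0z)^{-1}I$ obeys the same two bounds, and hence so does $R\Psi-I$.

Lemma 1 at $\zeta=0$ and (i) give $\sup\|D\|\le C$, so $zGD=D-R\Psi$ is $\lesssim1$ in norm. By Lemma 3(b), replacing $G$ by $G^{[P]}$ preserves both bounds.

Let $\widetilde y_n$ be the forecast (2.3) defined by $G^{[P]}$, and put $b_n=\mu_n-\widetilde y_n$. Its transfer function from $\xi$ is $(1-z)(I-zG^{[P]})\Psi-I$. We have shown that
$$\|\operatorname{var}(b_n)\|\lesssim1/H,\qquad\sup_\theta\|f_b(\theta)\|\lesssim1.\tag{S8}$$
Since $y_n-\widetilde y_n=\xi_n+b_n$ and the two terms are uncorrelated, the theorem follows. ∎

### S4. Proof of Theorem 3

Put $i_*=\lceil1+\kappa^2/(4\pi\gamma)\rceil$ and $t^2=Nd/T'$. For large $\tau$ we have $i_*\le J$ and $P\ge10H\log H$. Moreover,
$$e^{CJ}=\ell^{o(1)},\qquad t^2=\ell^{2-o(1)}/\tau,\qquad ri_*t^2=(1+o(1))\psi_\gamma.$$

In this section, $\lesssim$ hides factors $\ell^{o(1)}$. A matrix is *negligible* if its norm is at most $\ell^{-c}t$ for some fixed $c>0$. We use $O(J)$ events, each of probability at least $1-\ell^{-c}$, and work on their intersection. For a process $v_n$, the bold letter $\mathbf v$ denotes the matrix with columns $v_n/\sqrt{T'}$.

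Let $x_n\in\mathbb R^{NJd}$ be the regressors, orthonormalized in the population layer by layer. They are linearly independent by Lemma 3(b). Section S3 gives
$$\Delta y_n=\Theta x_n+b_n+\xi_n,\qquad\Theta=(\Theta_1,\dots,\Theta_J),\qquad\Theta_l=0\ \ (l>i_*),$$
with $b_n$ satisfying (S8). The $\xi_n$ are independent standard Gaussian vectors. Let $Q$ be an orthogonal projection of rank $N-r$ with $Q\mu_n=0$, so that $Qy_n=Q\xi_n$.

**Step 1: sample covariances.** Let $v,w$ be jointly Gaussian stationary scalar processes with spectral densities at most $\sigma_v,\sigma_w$. The sum $\sum v_nw_n$ is a Gaussian quadratic form. Its matrix has operator norm at most $\sqrt{\sigma_v\sigma_w}$ and squared Frobenius norm at most $T'\sigma_v\operatorname{var}(w_n)$. Hence
$$\operatorname{var}(\mathbf v\mathbf w^\top)\le2\sigma_v\operatorname{var}(w_n)/T'.\tag{S9}$$
By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with probability at least $1-2e^{-u}$,
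$$|\mathbf v\mathbf w^\top-\mathbb Ev_nw_n|\le C\sqrt{u\sigma_v\operatorname{var}(w_n)/T'}+Cu\sqrt{\sigma_v\sigma_w}/T'.\tag{S10}$$

Temporarily orthonormalize the regressors in blocks of size $N$, adding the nodes of $V_J$ in increasing order. This is a rotation of $x_n$. By Lemma 3, unit combinations of block $a$ have spectral density at most $\sigma_a=C\sum_{b\le a}(1+p_b)/(1-p_b)$. Thus
$$\sum_a\sqrt{\sigma_a}\le C(Jd)^2+CJ^2\sum_j(j+1)\lambda_j^{-1/2}\lesssim\sqrt H.\tag{S11}$$

Apply (S10), with $u=CN\log\ell$, on $1/4$-nets of size $9^N$. Block $(a,b)$ of $\mathbf x\mathbf x^\top-I$ then has norm at most $C(\nu_{ab}^{1/2}+\nu_{ab})$, where $\nu_{ab}=u\sqrt{\sigma_a\sigma_b}/T'$. By (S11), $\sum_{a,b}\nu_{ab}\lesssim NH/T=\ell^{-3/2}$. Summing the squared block norms gives
$$\|\mathbf x\mathbf x^\top-I\|\le\delta:=\ell^{-1/2}.\tag{S12}$$

The same net argument gives $\boldsymbol\xi\boldsymbol\xi^\top=I+O(\ell^{-c})$. It also shows that $\mathbf b$ and $Q\bar{\mathbf y}$ are negligible, because both processes have covariance $\lesssim1/H$ and spectral density $\lesssim1$ in norm.

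**Step 2: a Gaussian coupling.** Set $x_n^\circ=x_n$ while $\sum_{m\le n}x_mx_m^\top\preceq(1+\delta)T'I$, and $x_n^\circ=0$ afterwards. This sequence is predictable. With an independent standard Gaussian matrix $\Xi$, define
$$G=\{(1+\delta)T'\}^{-1/2}\Big[\sum_n\xi_nx_n^{\circ\top}+\Xi\Big\{(1+\delta)T'I-\sum_nx_n^\circ x_n^{\circ\top}\Big\}^{1/2}\Big].$$
For each matrix $\Lambda$, the process $\exp\sum_{m\le n}(\mathrm i\xi_m^\top\Lambda x_m^\circ+|\Lambda x_m^\circ|^2/2)$ is a bounded martingale. Computing the characteristic function shows that $G$ has independent standard Gaussian entries.

With probability at least $1-2e^{-u^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+u$ of $\sqrt b$ (Davidson and Szarek, 2001). Write $E=G/\sqrt{T'}=(E_1,\dots,E_J)$. With (S12), we obtain:

- $\boldsymbol\xi\mathbf x^\top-E$ is negligible;
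- $E_lE_l^\top=t^2\{I+O(\ell^{-c})\}$ for every $l$;
- $EU$ is negligible for any given deterministic $U$ with $\|U\|\le1$ and rank at most $N$.

It follows that $\widehat\Sigma=I+O(\ell^{-c})$.

**Step 3: the selected depth.** Write $\mathbf x=\Lambda\mathbf q$, where $\mathbf q$ has orthonormal rows and $\Lambda$ is block lower triangular by layers, with positive definite diagonal blocks. By (S12), each block row of $\Lambda-I$ has norm $O(\delta)$, so $\|\Lambda-I\|\lesssim\delta$.

We have $(F_l-F_{l-1})/\sqrt{T'}=Y_l\mathbf q_l$, where
$$Y_l=(\Theta\Lambda)_l+E_l+\text{negligible}.$$
The first term vanishes for $l>i_*$, so $\hat\imath\le i_*$.

For $l>\hat\imath$, the selection rule gives $\|Y_l\|^2\le(2+o(1))t^2$. By triangularity, $\|\Theta_{>\hat\imath}\|\lesssim t$, and hence $Y_l=\Theta_l+E_l+\text{negligible}$. The restriction of $E_l$ to the row space of $\Theta_l$ is negligible. Therefore $Y_lY_l^\top=\Theta_l\Theta_l^\top+t^2I+o(t^2)$, and
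$$\|\Theta_l\|^2\le(1+o(1))t^2\qquad(l>\hat\imath).\tag{S13}$$

Let $Z$ be the fitted coefficient matrix with $\hat\imath$ layers minus $\Theta_{\le\hat\imath}$. Submatrices are padded with zeros where needed. The normal equations, (S12) and (S13) show that $Z-E_{\le\hat\imath}$ is negligible. In particular,
$$ZZ^\top=\hat\imath t^2\{I+o(1)\}.\tag{S14}$$

**Step 4: rank reduction.** For each $i$, split $y_{n-1}+\Theta_{\le i}x_n-\bar y_n$ into its $(I-Q)$-part $v_n^{(i)}$ and its $Q$-part
$$w_n^{(i)}=-Q(\Theta_{>i}x_n+b_n+\bar y_n).$$

The average $\sum_{l=1}^P(1-\rho_0)\rho_0^{l-1}y_{n-l}+\rho_0^Py_{n-P-1}$ is a one-layer forecast, and its $Q$-part has covariance $O(1/H)$. By (S8), $Q\widetilde y_n=-Qb_n$ has covariance $\lesssim1/H$. Subtracting the two forecasts gives $\|Q\Theta_{>1}\|^2\lesssim1/H$. Thus $\mathbf w^{(i)}$ and $\operatorname{var}(w_n^{(i)})^{1/2}$ are negligible.

Let $u_n^{(i)}$ be an orthonormal basis for the coordinates of $v_n^{(i)}$. It has at most $r$ entries, each a polynomial filter of $\Delta y_{n-1}$ of degree less than $P$. By Lemma 3(a), its spectral density has norm at most $CP$. Since $T'/P\ge cr\ell^{1/4}$, (S10) on a net of size $9^r$ gives
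$$\|\mathbf u^{(i)}\mathbf u^{(i)\top}-I\|\le1/2.\tag{S15}$$

Let $U_i=\mathbb Ex_nu_n^{(i)\top}$, so that $\|U_i\|\le1$. By (S9) and (S11),
$$\mathbb E\|\mathbf x\mathbf u^{(i)\top}-U_i\|_F^2\lesssim rNH/T.$$
By Markov's inequality, we may assume that this squared norm is at most $r/\ell$ for every $i$. By Step 2, we may also assume that $E_{\le i}U_i$ is negligible for every $i$.

Now take $i=\hat\imath$ and drop the superscript. Since $s_n=v_n+w_n+Zx_n$,
$$\widehat\Sigma^{-1/2}\mathbf s=X+Y,\qquad X=\widehat\Sigma^{-1/2}\mathbf v,\qquad Y=\widehat\Sigma^{-1/2}(Z\mathbf x+\mathbf w).$$
Let $\Pi_X$ project onto the row space of $X$. The preceding bounds give
$$YY^\top=\hat\imath t^2\{I+o(1)\},\qquad\|Y\Pi_X\|_F^2=o(rt^2).$$

Let $\Pi_0$ be a rank-$r$ orthogonal projection with $\Pi_0X=X$. Expanding the inequality $\|\widehat\Pi(X+Y)\|_F^2\ge\|\Pi_0(X+Y)\|_F^2$ gives
$$\|(I-\widehat\Pi)X\|_F^2\le2\|(I-\widehat\Pi)X\|_F\|Y\Pi_X\|_F+\|\widehat\Pi Y\|_F^2-\|\Pi_0Y\|_F^2.$$
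The last two terms cancel up to $o(r\hat\imath t^2)$. Therefore
$$\|(I-\widehat\Pi)X\|_F^2=o(ri_*t^2).\tag{S16}$$

**Step 5: the loss.** Put $\widetilde\Pi=\widehat\Sigma^{1/2}\widehat\Pi\widehat\Sigma^{-1/2}$. It has rank $r$ and norm $1+o(1)$. On the independent copy, the final forecast minus $\mu_n$ equals
$$\{\widetilde\Pi Z-(I-Q)\Theta_{>\hat\imath}\}x_n-(I-\widetilde\Pi)v_n+\widetilde\Pi w_n-(I-Q)b_n+Q\bar y_n.$$

The two matrices in braces act on different layers. By (S13) and (S14), the first term has mean square at most
$$(1+o(1))\{r\hat\imath t^2+r(i_*-\hat\imath)t^2\}=(1+o(1))\psi_\gamma.$$
The second has mean square $o(\psi_\gamma)$, by (S15) and (S16). The third and fourth have rank at most $r$, so their mean squares are $\lesssim r/H$, which is $o(\psi_\gamma)$. The last has mean square $(N-r)/P=o(\psi_\gamma)$. The triangle inequality completes the proof. ∎

### S5. Proofs of Theorems 2 and 4

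Fix $0<\alpha'<\alpha$, and put $\beta'=\pi/2-\alpha'$. Constants may now depend on $(\alpha,\alpha')$, and $H$ is a large free parameter.

**A well-separated family of kernels.** Take $\lambda_j$ from (2.2) with $\kappa^2=8\pi\beta'$. Consider the $m=2k\sim L^2/(4\pi\beta')$ points
$$p=\frac{1-\omega}{1+\omega},\qquad\omega=\lambda_je^{\pm\mathrm i\alpha'},$$
and write $\lambda_p=|\omega|$. Then $1-|p|^2$ is comparable to $\lambda_p$, and $2|\operatorname{Im}p|=\tan\alpha'\,(1-|p|^2)$. Also,
$$\Big|\frac{p-p'}{1-\bar p'p}\Big|=\Big|\frac{\omega-\omega'}{\omega+\bar\omega'}\Big|.$$

Minus the logarithm of this ratio is $h_{\pi-2\alpha',0}$ for points on the same ray and $h_{\pi,2\alpha'}$ for points on opposite rays, evaluated at $\log(\lambda_p/\lambda_{p'})$. By (S5), the two integrals add up to $2\pi\beta'$.

Put $u=\log(H\lambda_p)$. By monotonicity, the sum over $p'\ne p$ on either ray is at most
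$$C+\int_0^\infty h(u-\kappa\sqrt v)\,dv\le C+\frac{2u}{\kappa^2}\int h,$$
where $h$ is the relevant kernel. Hence
$$\delta_p:=\prod_{p'\ne p}\Big|\frac{p-p'}{1-\bar p'p}\Big|\ge c(H\lambda_p)^{-1/2}.$$

The $H^2$ distance from $(1-pz)^{-1}$ to the span of the other kernels is $\delta_p(1-|p|^2)^{-1/2}$. Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of the span of all the kernels, with real Taylor coefficients. It follows that
$$\varphi_i=\sum_p\frac{c_{ip}}{1-pz},\qquad|c_{ip}|\le C\sqrt H\lambda_p.\tag{S17}$$

**A family of processes.** Let $a=(a_1,\dots,a_m)$, with $a_i\in\mathbb R^{r\times N}$, range over the convex set
$$\sum_i\|a_i\|\le\varrho:=H^{-1/2}L^{-4}.\tag{S18}$$
Put $U=(I_r,0)^\top\in\mathbb R^{N\times r}$ and $G_p=\sum_ic_{ip}a_i$. By (S17), $\|G_p\|\le C\lambda_pL^{-4}$. Set $c_p=(\lambda_pL^{-3})^{1/2}$ and $X_p=G_p/c_p$. On $(\mathbb C^r)^m\oplus\mathbb C^N$, define
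$$\mathsf M((w_p),w_0)=((pw_p+X_pw_0),0),\qquad\mathsf Cv=((c_pU^\top v),v).$$

When all $X_p=0$, the sector inequality holds with angle $\alpha'$, and $\|w\|^2-\|\mathsf Mw\|^2$ is comparable to $\sum_p\lambda_p|w_p|^2+|w_0|^2$. Since $\sum_p\|X_p\|^2/\lambda_p=O(L^{-3})$, the $X_p$ change both sides of the inequality by $o(1)$ times this quantity. Also $|1+p|\ge1$. So for large $H$, $\mathsf M$ is a strict contraction satisfying (2.1) with angle $\alpha$ and $K_0=2$.

The resulting autocovariances are real. They are $\Gamma_a(0)=I+\sum_pc_p^2UU^\top$ and
$$\Gamma_a(h)=\sum_p(c_p^2p^hUU^\top+p^{h-1}UG_p),\qquad h\ge1.$$
For $h\ge1$ the last $N-r$ rows vanish. The Gaussian process with these autocovariances therefore has response rank at most $r$, and it belongs to $\mathcal G$.

Its spectral density is $f_a=f_0+E_a+E_a^*$, where $E_a=zU\sum_ia_i\varphi_i$. In the Frobenius $L^2$ norm, $\|E_a\|_2=|a|$. In the Wiener norm, which sums the operator norms of the Fourier coefficients, $f_a-I$ has size $O(1/L)$.

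Let $A_a(z)=\sum_{l\ge1}A_{a,l}z^l$ be the optimal forecast filter, and let $\Pi_+$ retain the positive powers of $z$. The normal equations are $\Pi_+\{(I-A_a)f_a\}=0$. A Neumann series shows that $A_a$ is smooth in $a$ and has Wiener norm $O(1/L)$. Differentiating in a direction $b$ gives
$$\Pi_+\{(\partial_bA_a)f_a\}=\Pi_+\{(I-A_a)(E_b+E_b^*)\}.$$
Since $f_a$ and $\Sigma$ are both $I+O(1/L)$, we obtain
$$\|\partial_bA_a-E_b\|_2\le C|b|/L,\qquad\mathcal L(\widetilde A)\ge(1-C/L)\|\widetilde A-A_a\|_2^2.\tag{S19}$$

**Proof of Theorem 2.** For the upper bound, fix $\gamma<\pi/2-\alpha$ and $\kappa$, and take $i=\lceil1+\kappa^2/(4\pi\gamma)\rceil$. The forecast (2.3) has temporal rank at most $id+1$. We can therefore choose $H$ with $id+1\le r_3$ and $\log H\sim\kappa\sqrt{r_3/i}$. Apply Proposition 1 and Theorem 1, and then let $\kappa\to\infty$ and $\gamma\uparrow\pi/2-\alpha$.

For the lower bound, fix $\eta>0$ and choose $H$ so that $m\sim(1+\eta)r_3$. Use the family above with $N=r=1$. Stack $m+1$ independent series, with parameters $0$ and $\varrho$ times each coordinate vector. The stacked process lies in $\mathcal M(\alpha,2)$. Denote the optimal scalar filters by $A^{(0)},\dots,A^{(m)}$.

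Suppose that a forecast has its lag weights in a space $\mathcal W$ of dimension at most $r_3$. By independence and (S19),
$$\mathcal L\ge c\sum_{i=0}^m\operatorname{dist}^2(A^{(i)},\mathcal W)\ge\frac c{2m}\sum_{i=1}^m\operatorname{dist}^2(A^{(i)}-A^{(0)},\mathcal W).$$
Again by (S19), $A^{(i)}-A^{(0)}$ is within $C\varrho/L$ of $\varrho z\varphi_i$. Orthonormality gives $\sum_i\operatorname{dist}^2(z\varphi_i,\mathcal W)\ge m-r_3$. Hence, for large $r_3$,
$$\frac{\mathcal L}{m+1}\ge\frac{c_\eta\varrho^2}{m+1}=\exp\{-(1+o(1))\sqrt{4\pi\beta'(1+\eta)r_3}\}.$$
Let $\eta\downarrow0$ and $\alpha'\uparrow\alpha$. ∎

**Proof of Theorem 4.** Proposition 1 and Theorem 3, with $\gamma$ close to $\beta$, give (3.1). They also show that the left side of (3.2) is at most one.

For the converse, use the family above with $H=\tau\ell^{-13}$. Its dimension $n_0=rNm$ satisfies $n_0/T\sim\psi_{\beta'}$. Fix $M_0\ge1$, put $\sigma^2=M_0/T$, and define
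$$\nu(a)=\frac{|a|}{4\sigma\sqrt{n_0}}+\frac{\sum_i\|a_i\|}{8m\sigma\sqrt N},\qquad\chi=\min\{1,(2-\nu)_+\}.$$

Take the prior whose density is proportional to $\chi^2$ times the $N(0,\sigma^2I)$ density. Under the Gaussian law, $\mathbb E\nu\le1/2$, so $\mathbb E\chi^2\ge1/2$. Since $\chi$ is $\sigma^{-1}$-Lipschitz, the Fisher information of the prior has trace $\mathcal J\le Cn_0/\sigma^2$. On its support, $|a|\le8\sigma\sqrt{n_0}$ and $\sum_i\|a_i\|\le16m\sqrt{M_0/\tau}$. Thus (S18) holds for large $\tau$.

Let $\boldsymbol\Gamma_a$ be the covariance matrix of the sample. The Fisher information $\mathcal I(a)$ in a unit direction $b$ is
$$\tfrac12\|\boldsymbol\Gamma_a^{-1/2}(\partial_b\boldsymbol\Gamma_a)\boldsymbol\Gamma_a^{-1/2}\|_F^2\le(1+C/L)\,T.$$

Let $\vartheta(a)\in\mathbb R^{n_0}$ be the coordinates of the projection of $A_a$ onto the space $\{E_b\}$. By (S19), $\vartheta$ is 2-Lipschitz and $\operatorname{div}\vartheta\ge(1-C/L)n_0$. The multivariate van Trees inequality (Gill and Levit, 1995) gives, for every estimator $\widetilde\vartheta$,
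$$\mathbb E|\widetilde\vartheta-\vartheta(a)|^2\ge\frac{(\mathbb E\operatorname{div}\vartheta)^2}{\mathbb E\operatorname{tr}\mathcal I(a)+\mathcal J}\ge\frac{1-o(1)}{1+C/M_0}\cdot\frac{n_0}T.$$

Given $\widetilde A$, take its coordinates in the same space, and project them onto the closed convex hull of the image of the prior's support under $\vartheta$. Call the result $\widetilde\vartheta$. The hull has squared diameter at most $CM_0n_0/T$, so (S19) gives
$$\min\{\mathcal L(\widetilde A),\,CM_0n_0/T\}\ge(1-C/L)|\widetilde\vartheta-\vartheta(a)|^2.$$
The left side of (3.2) is therefore at least $(\beta/\beta')/(1+C/M_0)$. Let $M_0\to\infty$ and then $\alpha'\uparrow\alpha$. ∎

## References

Arlinskii, Yu. M. (1987). A class of contractions in Hilbert space. *Ukrainian Mathematical Journal 39*.

Bollerslev, T., B. Hood, J. Huss, and L. H. Pedersen (2018). Risk everywhere: Modeling and managing volatility. *Review of Financial Studies 31*, 2729–2773.

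Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics 7*, 174–196.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Goldenshluger, A. and A. Zeevi (2001). Nonasymptotic bounds for autoregressive time series modeling. *The Annals of Statistics 29*, 417–444.

Hazan, E., K. Singh, and C. Zhang (2017). Learning linear dynamical systems via spectral filtering. *Advances in Neural Information Processing Systems 30*.

Heuberger, P. S. C., P. M. J. Van den Hof, and O. H. Bosgra (1995). A generalized orthonormal basis for linear dynamical systems. *IEEE Transactions on Automatic Control 40*, 451–465.

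Marsden, A. and E. Hazan (2026). The power of second order methods for sequence preconditioning. arXiv:2605.08390.

Rashidinejad, P., J. Jiao, and S. Russell (2020). SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability 18*, no. 82.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *The Annals of Statistics 8*, 147–164.

Song, Y. (2026). The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816.

Trefethen, L. N., Y. Nakatsukasa, and J. A. C. Weideman (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numerische Mathematik 147*, 227–254.

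Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society.

Wiener, N. and P. Masani (1957). The prediction theory of multivariate stochastic processes, I. *Acta Mathematica 98*, 111–150.

Yuan, H., K. Lu, G. Li, A. T. K. Wan, and Y. Zhou (in press). Heterogeneous autoregressive modeling with flexible cascade structures. *Statistica Sinica*. doi:10.5705/ss.202024.0308.
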